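# Factual recall in gated associative memories: a sharp capacity of 1.98 bits per weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models keep much of their factual knowledge in gated feed-forward layers, but exact storage thresholds have so far been established for linear memories. We determine the capacity of the bilinear gated layer $e\mapsto Q(Ae\odot Be)$, with Gaussian embeddings in $\mathbb R^d$, hidden width $d^{1/2}\le m\le d^{1-\delta}$, and $N=3md$ unconstrained real weights. The threshold for storing $p$ associations is $p\log p/N=E_\star^2/2=1.3728\ldots$, where $E_\star$ is the ground-state energy of the spherical 3-spin glass. This is $1.98$ bits per weight, against $0.72$ for a linear layer. The threshold is the same whether the inputs share their competing outputs or have independent ones. It is approached by networks whose neurons are mutually orthogonal, apart from a small correction. Correlated neurons, ill-conditioning and unbounded precision bring no gain at leading order.

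## 1 Introduction

Controlled experiments indicate that language models store about two bits of factual knowledge per parameter [1]. A basic theoretical task is to compute such a constant for a layer of the kind these models contain.

In the standard model [2, 3], a network receives $p$ random inputs and must rank the target of each one first among $p$ random outputs. The associations then carry about $p\log p$ nats. For a linear layer, Giorlandino, Goldt and Maillard [4] and Barnfield et al. [5] found a capacity of exactly $1/2$ nat per weight. The former also introduced a *decoupled* problem and solved it for two-layer linear networks. They asked what happens for non-linear two-layer networks, and how far the equivalence of the two problems extends.

For non-linear networks, the available results give the order of the capacity. Nichani, Lee and Bietti [3] store a number of facts proportional to the number of weights, up to logarithmic factors. Dugan et al. [6] and Garcia et al. [7] construct gated layers with $O(p\log p)$ weights, the latter with the bilinear architecture studied here. The accompanying converse bounds count bits and assume bounded precision.

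**The main contribution** of this paper is the exact capacity of the bilinear gated layer, with all three weight matrices free. To our knowledge, it is the first sharp threshold for factual recall in a non-linear network that learns its features. It has four components.

1. **Achievability.** Every load below $1.3728\ldots$ nats per weight can be stored without error.
2. **Impossibility.** Above this load there is no solution, with no assumption on the norm, conditioning or precision of the weights.
3. **Decoupling.** The original and decoupled problems have the same threshold.
4. **A comparison inequality.** The impossibility proof rests on a Gordon-type inequality for matrices with a growing number of columns and arbitrary constraint sets (Proposition 3).

### Further related work

**Spin glasses and random tensors.** The constant $E_\star$ was computed rigorously in [8]. It also governs the best rank-one approximation of a Gaussian 3-tensor, by an upper bound of Dartois and McKenna [9] and a lower bound of Bates and Sohn [10]. Our Lemma 1 adapts the comparison with single-species models in [10] to growing rank, using results of Auffinger and Chen [11].

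**Gaussian comparison.** For vectors, Proposition 3 corresponds to the exponential form of Gordon's inequality [12] used by Stojnic [13]. Montanari and Zhou [14] study related bounds for projections of Gaussian data. Our proof uses Guerra's hierarchical interpolation [15] and Mourrat's idea of enriching a model by auxiliary fields [16]. Non-convex spin glasses with a fixed number of components are treated in [17, 18], which we do not use.

## 2 Gated associative memories

A *network* of width $m$ is a map
$$F(e)=Q(Ae\odot Be),\qquad Q\in\mathbb R^{d\times m},\quad A,B\in\mathbb R^{m\times d},$$
where $\odot$ is the entrywise product. This is the bilinear member of the family of gated linear units [19]. It has $N=3md$ weights. Inputs $e_1,\dots,e_p$ and targets $u_1,\dots,u_p$ are independent $\mathcal N(0,I_d)$ vectors.

**Original problem (OP).** Find a network such that
$$\langle u_\mu,F(e_\mu)\rangle>\langle u_\rho,F(e_\mu)\rangle\qquad\text{for all }\mu\ne\rho .$$

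**Decoupled problem (DP).** As in [4], each competitor $u_\rho$ of the query $\mu$ is replaced by an independent copy $u_\rho^{(\mu)}$.

## 3 Sharp capacity threshold

Let $c_\star=1.817\ldots$ be the positive solution of $\log(1+c)=\frac{c(c+3)}{3(1+c)}$, and set
$$E_\star^2=\Big(1+\frac3{c_\star}\Big)\log(1+c_\star)=\frac{(3+c_\star)^2}{3(1+c_\star)},\qquad \alpha_\star=\frac{E_\star^2}2=1.3728\ldots \tag{1}$$

**Theorem (Capacity of the bilinear gated layer).** *Fix $\delta>0$. Let $d,m,p\to\infty$ with*
$$d^{1/2}\le m\le d^{1-\delta},\qquad \frac{p\log p}{3md}\to\alpha\in(0,\infty).$$
*With probability tending to one, both (OP) and (DP) have a solution if $\alpha<\alpha_\star$, and neither has one if $\alpha>\alpha_\star$.*

The proof is given in the appendices. The table compares the known thresholds.

| Memory | Nats per weight | Bits per weight |
|---|---|---|
| Linear layer [4, 5] | $1/2$ | $0.72$ |
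| Two linear layers of width $\kappa d$, as $\kappa\to0$ (DP) [4] | $1$ | $1.44$ |
| Bilinear gated layer | $1.3728$ | $1.98$ |

**Remark.** The bound $m\ge d^{1/2}$ enters only through Lemma 6, which concerns impossibility for (OP). All other parts hold for $m\ge d^\delta$.

## 4 Mechanistic insights

**Neurons store information additively.** The summed target score of one neuron is a random trilinear form in its three weight vectors. Its maximum is governed by the 3-spin ground state. That landscape has so many nearly orthogonal maximisers that all $m$ neurons can be nearly optimal at once.

**Maximising the average score is enough.** Sample a network from the Gibbs measure of the summed target score. Given this network, the targets have a strongly log-concave law. It follows that almost all target scores agree to leading order, and that competitors rarely exceed their usual level $\sqrt{2\log p}$. This resembles the mechanism predicted in [4] for linear memories.

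**Origin of the constant.** A target score must be raised by $\sqrt{2\log p}$ standard deviations. This can happen by chance, or because the choice of weights displaces the projected data. The score has degree three, so a displacement of length $\rho$ gains $\sqrt3\rho$. Proposition 3 allows displacements at a cost $c\rho^2/2$, in exchange for an entropy of $\frac12\log(1+c)$ per weight. Each fact then costs $\log p/(1+3/c)$, and optimising over $c$ gives (1).

The main difficulty is to justify this picture for all weights. A network may concentrate its output on $O(\log p)$ directions, interpolate the data there, and aim at gaps in the cloud of shared competitors. Appendix D shows that none of this helps.

## 5 Outlook and open questions

The theorem does not cover widths of order $d$ or larger, or non-linear gates such as SwiGLU. The closeness of $1.98$ to the measurements of [1] is therefore suggestive, and we do not claim to explain them. Our solutions are also not constructed efficiently. The threshold energy $\sqrt{8/3}$ of the 3-spin model [8] suggests that efficient algorithms may stop at $4/3$ nats, or $1.92$ bits, per weight. We leave this open.

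## A Setting and tools

Put $t=\sqrt{2\log p}$, so that $N\asymp pt^2$. The assumptions give $d\le p^{2/3+o(1)}$, $p\le d^2$, and $m^2\le p^{1-c}$ for some $c>0$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The set $\mathrm{St}(d,r)$ consists of the $d\times r$ matrices with orthonormal columns. "W.h.p." means with probability tending to one. W.h.p. all embeddings have norm at most $2\sqrt d$. Other notation is local to each appendix.

Besides Gaussian concentration, the Poincaré and Sudakov–Fernique inequalities and Itô calculus, we use the following classical facts.

* **(T1)** (Hypercontractivity, Paley–Zygmund, Carbery–Wright.) A nonzero polynomial $P$ of degree $k\le4$ in Gaussian variables satisfies $\|P\|_{L^q}\le q^{k/2}\|P\|_{L^2}$ for $q\ge2$. Moreover $\mathbb P(|P|\ge\frac12\|P\|_{L^2})\ge c_1$ and $\mathbb P(|P|\le\eta\|P\|_{L^2})\le C\eta^{1/k}$, with absolute constants.
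* **(T2)** (Non-commutative Khintchine.) A centred Gaussian matrix $J$ of size at most $p$, with $\|\mathbb EJJ^\top\|,\|\mathbb EJ^\top J\|\le\eta^2$, satisfies $(\mathbb E\|J\|^q)^{1/q}\le C\eta\sqrt{q+\log p}$.
* **(T3)** (Warren.) A family of $M\ge n$ polynomials of bounded degree in $n$ variables has at most $(CM/n)^n$ sign patterns.
* **(T4)** (Talagrand.) Let $\mathcal Z$ be the supremum of the absolute values of centred sums of i.i.d. terms. If the terms are bounded by $b$ and each sum has variance at most $v$, then $\mathcal Z\le2\mathbb E\mathcal Z+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

**Organisation.** Appendix B proves achievability, Appendix C the comparison inequality, and Appendix D impossibility.

## B Achievability for both problems

This appendix only needs $d^{c}\le m=o(d)$ for some $c>0$. For $\theta=((q_j),(a_j,b_j))\in\mathrm{St}(d,m)\times\mathrm{St}(d,2m)$, set
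$$F_\theta(e)=\frac1{2\sqrt m}\sum_{j=1}^mq_j\big(\langle a_j,e\rangle^2-\langle b_j,e\rangle^2\big).$$
This is a network of width $m$, since a difference of squares is a product. Its kernel $K(\theta,\theta')=\mathbb E\langle F_\theta(e),F_{\theta'}(e)\rangle$ is
$$K(\theta,\theta')=\frac1{2m}\sum_{i,j}\langle q_i,q_j'\rangle\big(\langle a_i,a_j'\rangle^2+\langle b_i,b_j'\rangle^2-\langle a_i,b_j'\rangle^2-\langle b_i,a_j'\rangle^2\big). \tag{2}$$
Let $\mathcal G$ be a centred Gaussian process with covariance $K$.

**Lemma 1 (Gaussian width).** *For each $\eta>0$ and large $d$, there is a finite parameter set $\Theta$ with $\log|\Theta|\le C_\eta N$ and $\mathbb E\max_\Theta\mathcal G\ge(E_\star-\eta)\sqrt N$.*

*Proof.* **1. An even model with the same ground state.** Let $\mathcal H$ be the centred Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi(\langle x,x'\rangle)$, where $\xi(s)=(s^2+s^4)/2$. Put $z=c_\star$. For an even mixture with $\xi(1)=1$ and $\xi'(1)=3$, [11, Theorem 5] states that $\max\mathcal H/\sqrt d\to E_\star$ provided that
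$$\zeta(s)=\xi(s)+(1-s)\xi'(s)+\frac{\xi'(s)}z-\frac{3(1+z)}{z^2}\log\Big(1+\frac{z\xi'(s)}3\Big)\le0\quad\text{on }[0,1].$$
Here $\zeta(0)=\zeta(1)=0$, and
$$\zeta'(s)=\xi''(s)\,\frac{s(1-s)(2zs^2-2s+z-2)}{3+z\xi'(s)}.$$
The quadratic factor is convex and negative at $0$. Hence $\zeta$ first decreases and then increases, and the condition holds.

**2. Orthonormal near-maximisers.** Fix $\eta'>0$. By [11, Proposition 2], w.h.p. there are $e^{c'd}$ unit vectors with $\mathcal H\ge(E_\star-\eta')\sqrt d$ and pairwise overlaps at most $\eta'^2$ in absolute value. W.h.p. $\mathcal H$ is also $C\sqrt d$-Lipschitz [20, Proposition 2.12].

Let $S$ be any subspace of dimension at most $2m$. Its unit ball is covered by $e^{o(d)}$ sets of diameter $\eta'$. One of them contains the projections of at least $\eta'^{-2}$ of our vectors. The average of these vectors has norm at most $2\eta'$, so each of them has a projection of norm at most $3\eta'$. Thus $S^\perp$ contains a unit vector with $\mathcal H\ge(E_\star-C\eta')\sqrt d$. Choosing greedily gives $2m$ orthonormal vectors with this property.

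**3. Comparison.** Let $\Theta$ be the product of $\eta'$-nets, in operator norm, of the two Stiefel manifolds. With an independent copy $\mathcal H'$ of $\mathcal H$, put
$$\mathcal G'(\theta)=(3m)^{-1/2}\sum_j\big[\mathcal H'(q_j)+\mathcal H(a_j)+\mathcal H(b_j)\big].$$
Step 2 gives $\mathbb E\max_\Theta\mathcal G'\ge(E_\star-C\eta')\sqrt N$.

Since $|s|^3\le\xi(s)$, we have $|x|y^2\le\frac13\xi(x)+\frac23\xi(y)$. At most two of the four terms in each summand of (2) are positive. Therefore $K$ is bounded above by the covariance of $\mathcal G'$, and both variances equal $1$. The Sudakov–Fernique inequality concludes the proof. ∎

**Lemma 2 (Almost all facts).** *If $\alpha<\alpha_\star$, there are $\varepsilon,c,C>0$ such that, in either problem, w.h.p. some $F_\theta$ has the following properties. All scores lie in $[-Ct,Ct]$. For all but $p^{1-c}$ queries, the target score exceeds every competing score by at least $\varepsilon t$.*

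*Proof.* Put $y_\mu(\theta)=F_\theta(e_\mu)/|F_\theta(e_\mu)|$ and $H(\theta)=\sum_\mu\langle u_\mu,y_\mu(\theta)\rangle$. Since $E_\star\sqrt{pN}\sim pt\sqrt{\alpha_\star/\alpha}$, we can choose $\varepsilon$ and $\Theta$ with $\sqrt p\,\mathbb E\max_\Theta\mathcal G\ge(1+6\varepsilon)pt$. Take $\beta$ to be a constant multiple of $t$ with $2\log|\Theta|\le\varepsilon\beta pt$.

For $s\in[0,1]$, consider the Gibbs measure on $\Theta$ with weights $\exp\beta(\sqrt sH+\sqrt{(1-s)p}\,\mathcal G)$ and partition function $Z_s$. Let $\theta,\theta'$ be independent samples from it.

**1. Overlaps of outputs.** We claim that, with probability at least $1-p^{-10}$, for all $\mu,\rho$,
$$|F_\theta(e_\mu)|=1+o(1),\qquad\langle y_\mu(\theta),y_\rho(\theta')\rangle=\delta_{\mu\rho}K(\theta,\theta')+o(1), \tag{3}$$
and that the same holds with $\theta'$ replaced by $\theta$.

Suppose first that the parameters are fixed. We have $\|\nabla F_\theta(e)\|^2=\max_j(\langle a_j,e\rangle^2+\langle b_j,e\rangle^2)/m$. By the Poincaré inequality, $\langle F_\theta(e_\mu),F_{\theta'}(e_\rho)\rangle$ has variance $O(\log m/m)$. By (T1), the event $\mathcal E$ that (3) fails for a given pair $(\mu,\rho)$ has probability at most $e^{-m^{c'}}$.

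Let $\langle\cdot\rangle_-$ be the Gibbs average without the facts $\mu,\rho$, and let $w(\theta)$ be the weight removed. By Jensen's inequality, the probability of $\mathcal E$ for Gibbs samples is at most
$$\mathbb E\big\langle\mathbf 1_{\mathcal E}\,w(\theta)w(\theta')w(\theta'')^{-2}\big\rangle_-\le e^{-m^{c'}/2}\,e^{C\beta^2},$$
where the last step is Cauchy–Schwarz. As $e^{C\beta^2}=p^{O(1)}$, the claim follows.

**2. The summed score.** Condition on the inputs. Gaussian integration by parts gives
$$\frac{d}{ds}\frac1\beta\mathbb E\log Z_s=-\frac\beta2\,\mathbb E\sum_\mu\big[\langle y_\mu(\theta),y_\mu(\theta')\rangle-K(\theta,\theta')\big].$$
By (3), the integral over $s$ is w.h.p. $o(pt)$. The function $\beta^{-1}\log Z_1$ is $\sqrt p$-Lipschitz in the targets, so w.h.p. it exceeds $(1+5\varepsilon)pt$. From now on $s=1$. By the choice of $\beta$, w.h.p. $H(\theta)\ge(1+4\varepsilon)pt$.

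**3. Individual scores.** Let $\mathbb E_*$ denote expectation given $\theta$ and the inputs. The conditional density of the targets $U$ is proportional to $\exp(-|U|^2/2+\beta H(\theta)-\log Z_1(U))$. Since $H(\theta)$ is linear and $\log Z_1$ is convex in $U$, this law is $1$-strongly log-concave. Unit linear forms in $U$ are therefore $1$-subgaussian about their conditional means.

The gradient of the log-density has mean zero, so $\mathbb E_*u_\rho=\beta\big(y_\rho(\theta)-\mathbb E_*y_\rho(\theta')\big)$. By (3) and Markov's inequality, w.h.p., for all $\mu,\rho$,
$$\mathbb E_*\langle u_\rho,y_\mu(\theta)\rangle=\delta_{\mu\rho}\,\bar s+o(t),\qquad\bar s=\beta\big(1-\mathbb E_*K(\theta,\theta')\big).$$
Averaging the target scores and using Step 2 gives $\bar s\ge(1+4\varepsilon-o(1))t$ w.h.p.

For each query, except with conditional probability $p^{-2c}$, the target score is then at least $(1+3\varepsilon)t$ and all competing scores are at most $(1+\varepsilon)t$. This includes (DP), where the competing scores are conditionally standard Gaussian. Markov's inequality bounds the number of failing queries. A union bound gives the bound $Ct$, and (3) removes the normalisation. ∎

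*Proof of achievability.* We adapt the reserve-and-repair idea of [5]. For a small $\eta>0$, reserve $m'=\lfloor\eta m\rfloor$ neurons and $m'$ output coordinates. Reserve also two blocks of input coordinates, $g\in\mathbb R^{m'}$ and $e'\in\mathbb R^{d'}$, where $d'=\lfloor\eta d\rfloor$.

Apply Lemma 2 to the other neurons and to $d-d'-m'$ unreserved coordinates on each side. The load remains below $\alpha_\star$ if $\eta$ is small. The exceptional set $\mathcal B$ of queries is independent of the reserved coordinates. The reserved neurons compute
$$R(e)_j=\frac{g_j}{d'm'}\Big\langle\sum_{\nu\in\mathcal B}u_{\nu j}g_{\nu j}e'_\nu,\;e'\Big\rangle,\qquad j\le m'.$$
For a candidate output $u$ of the query $\mu$,
$$\langle u,R(e_\mu)\rangle=\frac1{d'm'}\sum_{\nu\in\mathcal B}\langle e'_\nu,e'_\mu\rangle\,c_\nu,\qquad c_\nu=\sum_{j\le m'}u_ju_{\nu j}g_{\mu j}g_{\nu j}.$$

By (T1), w.h.p. $c_\nu=m'\mathbf 1\{\nu=\mu,u=u_\mu\}+O(\sqrt{m'}\log^3p)$ for all indices. The term $\nu=\mu$ thus contributes $\mathbf 1\{\mu\in\mathcal B,u=u_\mu\}+o(1)$. Given $e'_\mu$ and the $c_\nu$, the other terms sum to a centred Gaussian of variance $O(|\mathcal B|\log^6p/(d'm'))\le p^{-c/2}$. They are w.h.p. uniformly $o(1)$. Hence $F_\theta+3CtR$ stores every association. ∎

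## C A comparison inequality for matrices

Let $d_1,d_2\le d$, $r=r_1+r_2\le3m$ and $p'\le p$. Let $\mathcal X$ be the set of matrices $X=\mathrm{diag}(X_1,X_2)$ with $X_i\in\mathrm{St}(d_i,r_i)$. Let $G\in\mathbb R^{p'\times(d_1+d_2)}$ and $Z\in\mathbb R^{p'\times r}$ be independent standard Gaussian matrices.

**Proposition 3.** *Fix $c,C>0$. Uniformly over nonempty sets $\mathcal S\subset\mathbb R^{p'\times r}$ and over $0\le R\le C\sqrt N$,*
$$\mathbb P\big(\|G\|\le p,\ \exists X\in\mathcal X:\ GX\in\mathcal S\big)\le(1+c)^{N/2}\,e^{R^2/(2c)+o(N)}\;\mathbb E\,e^{-R\,\mathrm{dist}(Z,\mathcal S)}.$$

The usual interpolation has no definite sign here, because the overlaps $X^\top X'$ need not be symmetric. We add a hierarchy of weak fields, under which they can be replaced by symmetric matrices.

*Proof.* Replace $\mathcal X$ by a $p^{-3}$-net, so that $\log|\mathcal X|=O(N\log d)$. Apply Lasry–Lions regularisation and mollification to $-R\,\mathrm{dist}(\cdot,\mathcal S)$. This gives a smooth function $f$, uniformly within $O(N/\log d)$ of it, with $|\nabla f|\le R$, $\|\nabla^2f\|\le\log d$ and bounded higher derivatives. With $\gamma=1/c$, it suffices to prove
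$$\log\mathbb Ee^{\max_Xf(GX)}\le\log\mathbb Ee^{f(Z)}+\tfrac\gamma2R^2+\tfrac N2\log(1+1/\gamma)+o(N). \tag{4}$$

**1. The interpolation.** Set
$$\beta=\log^2d,\qquad k=\lceil\log^6d\rceil,\qquad\kappa=\log^{-8}d,\qquad v=d/\log^9d,$$
and let $\zeta_j=1+j\iota$ with $\iota=(\beta-1)/(k+1)$.

Let $\mathcal M$ be a $1$-net, in nuclear norm, of the positive semidefinite $r\times r$ matrices of trace at most $R^2$. Then $\log|\mathcal M|=O(r^2\log d)$. For symmetric $S$, put $\psi(S)=\operatorname{tr}\sqrt{I+S^2}$. It satisfies $\|S\|_*\le\psi(S)\le\|S\|_*+r$ and $\|\nabla\psi\|\le1$. For $D\in\mathcal M$, define
$$f_D=f-\kappa\,\psi(\nabla f^\top\nabla f-D).$$

Let $W,h_1,\dots,h_k$ be independent Gaussian matrices of the shape of $X$. The entries of $W$ have variance $1$, and those of each $h_j$ have variance $v$. For $s\in[0,1]$ and an $r\times r$ matrix $b\succeq0$, put $Y=\sqrt s\,GX+\sqrt{1-s}\,Z$ and
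$$\Phi_k=\frac1\beta\log\sum_Xe^{\beta H(X)},\qquad H(X)=f_D(Y)+\Big\langle Wb^{1/2}+\sum_jh_j,\,X\Big\rangle,$$
$$\Phi_{j-1}=\frac1{\zeta_j}\log\mathbb E_{h_j}e^{\zeta_j\Phi_j},\qquad\Phi(s,b,D)=\log\mathbb Ee^{\Phi_0},\qquad\Psi(s)=\max_{b,D}\Big[\Phi-\frac{1+\gamma}2\operatorname{tr}b\Big].$$
By Jensen's inequality, the fields $h_j$ increase $\Phi_0$ by an amount between $0$ and $\beta kvr/2=o(N)$. The soft maximum differs from the maximum by at most $\beta^{-1}\log|\mathcal X|=o(N)$.

For every $\gamma'>0$,
$$\langle W,Xb^{1/2}\rangle\le\frac{1+\gamma'}2\operatorname{tr}b+\frac{|W|^2}{2(1+\gamma')}.$$
Taking $\gamma'<\gamma$ shows that the maximum over $b$ is attained.

The law of the process $\langle W,Xb^{1/2}\rangle$ depends only on the two diagonal blocks of $b$. We may therefore take $b$ block diagonal, and then only $N$ entries of $W$, or fewer, matter. Taking $\gamma'=\gamma$ gives
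$$\Psi(0)\le\log\mathbb Ee^{f(Z)}+\tfrac N2\log(1+1/\gamma)+o(N). \tag{5}$$

Let $\Phi^0(s,b)$ be $\Phi$ with $\kappa=0$. We have $e^{\beta f}\le e^{\beta\kappa(r+1)}\sum_De^{\beta f_D}$. Minkowski's inequality at each level, valid since $\zeta_j\ge1$, gives
$$\Phi^0(s,b)\le\max_D\Phi(s,b,D)+\kappa(r+1)+\log|\mathcal M|. \tag{6}$$
In particular, the left side of (4) is at most $\Psi(1)+o(N)$. It remains to show that $\Psi'\le\gamma R^2/2+o(N)$.

**2. Derivatives.** Tilt the Gaussian variables by the density $e^{\Phi_0-\Phi}\prod_je^{\zeta_j(\Phi_j-\Phi_{j-1})}$, and sample $X$ with weights $e^{\beta H(X)}$. Write $\tilde{\mathbb E}$ for this law. Let $\mathbb E_j$ be its conditional expectation given $G,Z,W,h_1,\dots,h_j$, and let $\mathbb E_{k+1}$ be the identity. Put $\Lambda=\nabla f_D(Y)$, $\bar X_j=\mathbb E_jX$ and $\bar\Lambda_j=\mathbb E_j\Lambda$.

Differentiating the recursion in any argument of $H$ gives $\partial\Phi_j=\mathbb E_j\partial H$ and
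$$\partial^2\Phi_j=\mathbb E_j\partial^2H+\sum_{i=j}^k\zeta_{i+1}\,\mathbb E_j\big[(\mathbb E_{i+1}\partial H)^2-(\mathbb E_i\partial H)^2\big]. \tag{7}$$
By the heat equation, the derivative of $\Phi$ in the variance of an entry of $\sqrt sG$, $\sqrt{1-s}Z$ or $Wb^{1/2}$ is therefore
$$\tfrac12\tilde{\mathbb E}\Big[\partial^2H+\beta(\partial H)^2-\iota\sum_{j=0}^k(\mathbb E_j\partial H)^2\Big].$$
Since $X^\top X=I$, the first two terms cancel between $G$ and $Z$. We obtain
$$\partial_s\Phi=\frac\iota2\sum_{j=0}^k\tilde{\mathbb E}\big[|\bar\Lambda_j|^2-|\mathbb E_j\Lambda X^\top|^2\big],\qquad\nabla_b\Phi=\frac{I+\chi}2,\qquad\chi=\iota\sum_{j=0}^k\tilde{\mathbb E}\,(I-\bar X_j^\top\bar X_j). \tag{8}$$
Thus $\Psi$ is Lipschitz, and for almost every $s$ we have $\Psi'(s)=\partial_s\Phi$ at any maximiser $(b,D)$. Fix such a maximiser.

**3. Consequences of optimality.** Optimality in $b$ gives $\chi\preceq\gamma I$.

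Since $\Phi$ is convex in $\kappa$, we have $\Phi^0\ge\Phi+\kappa\tilde{\mathbb E}\psi(\nabla f^\top\nabla f-D)$. Combine this with (6), with optimality in $D$, and with $|\Lambda-\nabla f|\le2\kappa R\log d$. As $r\le3d^{1-\delta}$, we get
$$\tilde{\mathbb E}\|\Lambda^\top\Lambda-D\|_*=O(N/\log^6d). \tag{9}$$

**4. Concentration of overlaps.** Let $j<k$. The conditional density of $h_{j+1}$ is proportional to $\exp(\zeta_{j+1}\Phi_{j+1}-|h_{j+1}|^2/2v)$. Its Fisher information matrix, $I/v-\zeta_{j+1}\mathbb E_j\nabla_h^2\Phi_{j+1}$, is positive semidefinite. By (7), $\nabla_h^2\Phi_{j+1}\succeq\mathrm{Cov}_{j+1}(X)$. Hence $\mathbb E_j\mathrm{Cov}_{j+1}(X)\preceq I/v$. For $j=k$ this bound is trivial.

For a unit vector $a\in\mathbb R^r$,
$$\mathrm{Cov}_j(Xa)=\mathbb E_j\mathrm{Cov}_{j+1}(Xa)+\mathrm{Cov}_j(\bar X_{j+1}a).$$
The expected traces of the last terms sum over $j$ to at most $1$. With $\Xi_j=(X-\bar X_j)^\top\bar X_j$ and $\|\bar X_j\|\le1$, we obtain
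$$\frac1{k+1}\sum_j\tilde{\mathbb E}|\Xi_j^\top a|^2\le\frac rv+\frac1{k+1}.$$
Apply this to the eigenvectors of $D$, and use (9) and $\|\Xi_j\|\le2$. This gives
$$\frac1{k+1}\sum_j\tilde{\mathbb E}|\Lambda\Xi_j|^2=O(N/\log^6d). \tag{10}$$

**5. Conclusion.** Expanding the square around $\bar\Lambda_j\bar X_j^\top$ gives
$$|\mathbb E_j\Lambda X^\top|^2\ge|\bar\Lambda_j\bar X_j^\top|^2+2\,\mathbb E_j\langle\Lambda\Xi_j,\bar\Lambda_j\rangle.$$
By (10), the last terms contribute $O(\beta N/\log^3d)=o(N)$ to (8). Moreover $\bar\Lambda_j^\top\bar\Lambda_j\preceq\mathbb E_j\Lambda^\top\Lambda$ and $I-\bar X_j^\top\bar X_j\succeq0$. Using (9) once more,
$$\Psi'(s)\le\frac\iota2\sum_j\tilde{\mathbb E}\langle\Lambda^\top\Lambda,\,I-\bar X_j^\top\bar X_j\rangle+o(N)\le\tfrac12\langle D,\chi\rangle+o(N)\le\tfrac\gamma2R^2+o(N).$$
Together with (5), this proves (4). ∎

## D Sharp impossibility

Let $\alpha>\alpha_\star$, and fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)^3\alpha>\alpha_\star$. Put
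$$\tau=(1-\varepsilon)t,\qquad h=\lfloor\sqrt{\log\log p}\rfloor,\qquad\lambda=th^{-1/12},\qquad L=\lceil e^{\sqrt{\log p}}\rceil .$$
The *scales* are $L_j=L^{C_0^j}$ for $0\le j\le h$, where $C_0\ge20$ is an absolute integer fixed below. Every scale is $p^{o(1)}$ and exceeds every fixed power of $\log p$.

Set aside a set $\mathcal C$ of $\lceil p/\log p\rceil$ indices. In (OP) we only use competitors from $\mathcal C$. From now on, *queries* are the indices outside $\mathcal C$.

Write $X\prec\eta$ if $\|X\|_{L^q}\le(q\log p)^C\eta$ for all $q\ge2$, with $C$ absolute. This relation is preserved by maxima of $p^{O(1)}$ variables. If $X\prec\eta$ and $\ell\ge L$, then for each $c>0$ we have $|X|\le\eta\ell^{c}$ except with probability $\exp(-\ell^{c'})$, where $c'>0$ depends only on $c$ and $C$.

### D.1 Diffuse quadratic maps

Let $H(e)=(e^\top W_ie)_i$ with symmetric $W_i$, and let $e$ be standard Gaussian. Call $H$ *$\ell$-diffuse* if $\mathbb E|H|^2\le1$ and $\mathbb EHH^\top\preceq I/\ell$.

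Put $\Omega=\sum_iW_i^2$. An orthogonal projector $\Pi$ is *$n$-regular* for $H$ if $\Pi^\perp\Omega\Pi^\perp\preceq I/n$. Since $\mathbb E(e^\top We)^2\ge2|W|^2$, the bound $\mathbb E|H|^2\le1$ gives $\operatorname{tr}\Omega\le1$. Any $\Pi$ whose range contains the top $n$ eigenvectors of $\Omega$ is then $n$-regular. Conditioning on such directions is a familiar device for polynomial threshold functions [21].

Let $y=\Pi e$. Realise $e=e_1$, where $e_s=y+\mathsf B_s$ and $\mathsf B$ is a Brownian motion in $\ker\Pi$. Define
$$J_s=\nabla H(e_s)\Pi^\perp,\qquad r(s)=\mathbb E\big[|J_s|^2\mid y\big],\qquad\omega_H(y)^2=\mathbb E\big[|H(e)|^2\mid y\big].$$

**Lemma 4 (Local behaviour).** *Let $H$ be $\ell$-diffuse, let $\Pi$ be $n$-regular for $H$, and put $\eta=\min(\ell,n)^{-1/2}$. Let $u$ be an independent standard Gaussian vector. Then $r(s)\prec1$, and each of the following is $\prec\eta$:*
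$$\|J_s\|,\qquad|J_s|^2-r(s),\qquad|H(e)|^2-\omega_H^2,\qquad\big(|J_1^\top u|^2-2\omega_H^2\big)_+ .$$
*The same holds for the suprema, over $|a|,|b|\le t$ with $b\in\ker\Pi$, of*
$$|H(e+b)-H(e)|\qquad\text{and}\qquad\big|\langle u+a,H(e+b)-H(e)\rangle-\langle J_1^\top u,b\rangle\big| .$$

*Proof.* For a unit vector $v$, put $W_v=\sum_iv_iW_i$. Then $|W_v|^2\le1/(2\ell)$. Hence $\mathbb EJ_sJ_s^\top\preceq2I/\ell$, while regularity gives $\mathbb EJ_s^\top J_s\preceq4I/n$. Now (T2) bounds $\|J_s\|$, and (T1) bounds $r(s)$.

Next, $|J_s|^2=4e_s^\top Se_s$ with $S=\sum_iW_i\Pi^\perp W_i$. As $0\preceq S\preceq\Omega$, we have $|\Pi^\perp S|^2\le1/n$. The Poincaré inequality given $y$, followed by (T1), bounds the second quantity. It also bounds the third, whose gradient in $\ker\Pi$ is $2J_1^\top H(e)$.

Given $e$, the variable $|J_1^\top u|^2$ has mean $|J_1|^2$ and variance at most $2\|J_1\|^2|J_1|^2$. Also $r(1)\le2\omega_H^2$, because $H$ has degree two. This bounds the fourth quantity.

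Finally, $H(e+b)-H(e)=J_1b+H(b)$. Here $|H(b)|\le t^2\ell^{-1/2}$, and $\|\Pi^\perp W_u\Pi^\perp\|\prec\eta$ by (T2). ∎

### D.2 The shared competitors

The next two lemmas concern (OP). They show that the weights cannot steer the output away from the competitors. The first treats diffuse outputs, and the second low-dimensional ones.

**Lemma 5 (Diffuse directions).** *There is an absolute $c_0\in(0,1)$ such that w.h.p. $(u_\rho)_{\rho\in\mathcal C}$ has the following property. For every scale $\ell$ and every $\ell$-diffuse $H$, there is a set $\mathcal D_H$ of at most $dp^{o(1)}$ indices such that, for each $\mathcal R\subset\mathcal C\setminus\mathcal D_H$ and $\nu\in[0,t]$, the counts*
$$n_\pm=\#\{\rho\in\mathcal R:\ \langle u_\rho,H(e)\rangle\ge\nu|H(e)|\pm t^{2/3}\}$$
*satisfy*
$$n_+\le p^{o(1)}\big(1+|\mathcal R|e^{-\nu^2/2}\big),\qquad|\mathcal R|e^{-\nu^2/2}\le p^{o(1)}(1+n_-),$$
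*except with probability $\exp(-\ell^{c_0})$ over $e$.*

*Proof.* **1. Few pairs are correlated.** Let $\kappa=\lceil\ell^{1/8}\rceil$, and call $\Gamma$ *admissible* if $0\preceq\Gamma\preceq I/\kappa$ and $\operatorname{tr}\Gamma\le1$. We claim that w.h.p. no admissible $\Gamma$ has $2d\kappa$ disjoint pairs $\{\rho,\rho'\}$, with $\rho=\rho'$ allowed, such that
$$|u_\rho^\top\Gamma u_{\rho'}-\delta_{\rho\rho'}\operatorname{tr}\Gamma|\ge\kappa^{-1/4}.$$

Otherwise, sum $D=d\kappa$ of these deviations that have the same sign. The sum is linear in $\Gamma$, so we may take $\Gamma=P/\kappa$ for a projector $P$ of rank at most $\kappa$. For fixed $P$ and fixed pairs, the sum is a centred Gaussian quadratic form. Its matrix has operator norm at most $1/\kappa$ and squared Frobenius norm at most $D/\kappa$. It exceeds $D\kappa^{-1/4}/2$ in absolute value with probability at most $2e^{-cD\sqrt\kappa}$. The choices of pairs, and of $P$ in a $p^{-2}$-net, number $e^{O(D\log p)}$. This proves the claim.

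**2. Deletion.** Let $n=\lceil\ell^{1/4}\rceil$, and let $\Pi$ be $n$-regular for $H$ and of rank $n$. The map $H_0(y)=\mathbb E[H\mid y]$ takes values in a space of dimension at most $n^2+1$. Hence $\mathbb E|H_0|^2\le(n^2+1)/\ell\le1/\kappa$. Apply Step 1 to $\mathbb EH_0H_0^\top$. After deleting $2d\kappa$ indices, we have $\langle u_\rho,H_0\rangle\prec\ell^{-1/64}$.

Now consider the following quadratic forms in $e_s$:
$$\Delta_{\rho\rho'}(s)=u_\rho^\top J_sJ_s^\top u_{\rho'}-\delta_{\rho\rho'}|J_s|^2 .$$
For $s\in\{0,1\}$, take a maximal family of disjoint pairs with $\|\Delta_{\rho\rho'}(s)\|_{L^2}\ge2\kappa^{-1/4}\log p$. By (T1), an expected fraction at least $c_1$ of these pairs have $|\Delta_{\rho\rho'}(s)|\ge\kappa^{-1/4}\log p$. By Lemma 4, $J_sJ_s^\top/\log p$ is admissible with probability $1-o(1)$. Step 1 therefore shows that the family has size $O(d\kappa)$. Delete the members of both families, and let $\mathcal D_H$ be the set of all deleted indices.

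The mean of $\Delta_{\rho\rho'}(s)$ is affine in $s$, and its variance is nondecreasing. Thus, for every $s\in[0,1]$,
$$\Delta_s:=\max_{\rho,\rho'\notin\mathcal D_H}\big|u_\rho^\top J_sJ_s^\top u_{\rho'}-\delta_{\rho\rho'}r(s)\big|\prec\ell^{-1/32}.$$

**3. Counting.** The martingales $z_\rho(s)=\langle u_\rho,H_0\rangle+\int_0^su_\rho^\top J\,d\mathsf B$ end at $\langle u_\rho,H(e)\rangle$. Let $\bar\Phi$ be the Gaussian tail function, and put
$$v(s)=\frac1t+\int_s^1r,\qquad\phi(s,z)=\bar\Phi\Big(\frac{\nu\sqrt{v(0)}-z}{\sqrt{v(s)}}\Big),\qquad Y_s=\ell+\sum_{\rho\in\mathcal R}\phi(s,z_\rho(s)).$$
Then $\partial_s\phi+\frac12r\,\partial_z^2\phi=0$ and $|\partial_z\phi|+|\partial_z^2\phi|\le t^C(\phi+1/p)$.

By Itô's formula, both the drift and the quadratic variation rate of $\log Y_s$ are at most $t^{C'}(\Delta_s+r(s)/\ell)$ in absolute value. The Burkholder–Davis–Gundy inequality gives $\log(Y_1/Y_0)\prec\ell^{-1/64}$.

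We have $v(0)=1/t+\omega_H^2-|H_0|^2$. Outside an event of probability $\exp(-\ell^{c_0})$, it follows that
$$|\log(Y_1/Y_0)|\le1,\qquad Y_0=\ell+|\mathcal R|e^{-\nu^2/2}p^{o(1)},\qquad\nu\sqrt{v(0)}=\nu|H(e)|+O(\sqrt t).$$
Since $v(1)=1/t$, the last estimate gives $n_+/2\le Y_1\le\ell+1+n_-$. ∎

We now fix $C_0\ge\max(20,2/c_0)$.

Let $V\in\mathrm{St}(d,k)$, $\mathcal D\subset\mathcal C$ and $\theta\le\tau^2$. Call $\bar x\in\mathbb R^k$ *deep* for $(V,\mathcal D,\theta)$ if, for every unit vector $v$,
$$\#\{\rho\in\mathcal C\setminus\mathcal D:\ \langle V^\top u_\rho-\bar x,v\rangle\ge4\lambda\}\ge p^{1-\varepsilon/2}e^{-\theta/2}.$$

**Lemma 6 (Low-dimensional directions).** *W.h.p. the following holds for all $k\le L_h$, all $V$, all $|\mathcal D|\le p^{0.67}$, and all $0\preceq\Xi\preceq I_k$ with $\theta=\operatorname{tr}\Xi\le\tau^2$. A point $\bar x\sim\mathcal N(0,\Xi)$ is deep for $(V,\mathcal D,\theta)$ with probability $1-o(1)$.*

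*Proof.* A $p^{-3}$-net of the pairs $(V,\Xi^{1/2})$ has at most $\exp(p^{0.67})$ elements. It therefore suffices to treat a fixed pair, with margin $5\lambda$, twice the required count, and failure probability $\exp(-p^{0.68})$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and put $n_0=pe^{-\theta/2}\ge p^\varepsilon$.

**1. The relevant competitors are not too rare.** Let $\Lambda(\bar x,x)=e^{\langle\bar x,x\rangle-|\bar x|^2/2}$ and $\varrho(x)=\mathbb E_{\bar x}\Lambda(\bar x,x)$. Define
$$T(\bar x)=\{x:\ \varrho(x)\le p^{0.31},\ \ |\log\Lambda(\bar x,x)-\theta/2|\le10\lambda t\}.$$

Draw $\bar x$, and then $x\sim\mathcal N(\bar x,I)$. Then $\log\varrho(x)$ has the law of $\frac12\sum_i(\theta_ig_i^2-\log(1+\theta_i))$, where the $\theta_i\in[0,1]$ are the eigenvalues of $\Xi$ and the $g_i$ are standard Gaussian. Its mean is at most $\frac12(1-\log2)\theta<0.307\log p$. By Bernstein's inequality, $\mathbb P(\varrho(x)>p^{0.31})\le p^{-c}$. Also $\big||\bar x|^2-\theta\big|\le\lambda t$ with probability $1-o(1)$.

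For all but an $o(1)$ fraction of $\bar x$, the complement of $T(\bar x)$ thus has $\mathcal N(\bar x,I)$-measure at most $p^{-c/2}+2\bar\Phi(9\lambda)$. Each half-space $S=\{\langle x-\bar x,v\rangle\ge5\lambda\}$ has the much larger measure $\bar\Phi(5\lambda)=p^{-o(1)}$. Changing measure gives, for these $\bar x$,
$$|\mathcal C|\,\gamma(T(\bar x)\cap S)\ge n_0p^{-o(1)}. \tag{11}$$
Markov's inequality gives, for all $\bar x$ and $x$,
$$|\mathcal C|\,\gamma(T(\bar x))\le n_0p^{o(1)},\qquad\mathbb P_{\bar x}(x\in T(\bar x))\le b:=n_0p^{-0.69+o(1)}.$$

**2. Concentration.** Let $\mathcal Z$ be the average over $\bar x$ of
$$\sup_{S\text{ half-space}}\Big|\#\{\rho\in\mathcal C:V^\top u_\rho\in T(\bar x)\cap S\}-|\mathcal C|\gamma(T(\bar x)\cap S)\Big| .$$
Symmetrisation and Sauer's lemma give $\mathbb E\mathcal Z\le p^{o(1)}\sqrt{n_0}$.

Choosing a half-space and a sign for each $\bar x$ writes $\mathcal Z$ as a supremum of centred sums. The terms are bounded by $2b$, and the variances by $bn_0p^{o(1)}$. By (T4) with $x=p^{0.68}$, we get $\mathcal Z\le n_0p^{-c}$.

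For any $\mathcal D$, the number of deleted points in $T(\bar x)$ has mean at most $|\mathcal D|b\le n_0p^{-0.01}$. Markov's inequality and (11) finish the proof. ∎

In (DP) we take $\mathcal D=\emptyset$ and call $\bar x$ *deep* if $|\bar x|^2\le\theta+t^{3/2}$. The conclusion of Lemma 6 then follows from Chebyshev's inequality.

### D.3 Reduction to one constraint per fact

**1. Normal form.** The storage inequalities are strict. We may therefore assume that $Q$ has rank $m$ and that the rows of $A$ and $B$ are linearly independent. Write
$$F=\sum_{i\le m}\sigma_if_iv_i,\qquad\sigma_1\ge\dots\ge\sigma_m>0,$$
with orthonormal vectors $v_i$ and quadratic forms $f_i$ that are orthonormal in Gaussian $L^2$.

Rescale $F$ so that $\sum_i\min(\sigma_i^2,1/L)=1$. The map $\tilde F=\sum_i\min(\sigma_i,L^{-1/2})f_iv_i$ is then $L$-diffuse, with $\mathbb E|\tilde F|^2=1$ and $|\tilde F|\le|F|$.

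By pigeonhole, for some scale $\ell=L_j$ with $j<h$, the values $\sigma_i^2\in(\ell^{-C_0},\ell^{-1}]$ sum to at most $1/h$. Split
$$F=V\sigma f+M+H .$$
The first term collects the $k\le\ell$ indices with $\sigma_i^2>1/\ell$, so that $V\in\mathrm{St}(d,k)$, $\sigma$ is diagonal and $f=(f_1,\dots,f_k)$. The middle part $M$ is $\ell$-diffuse, with $\mathbb E|M|^2\le1/h$. The remainder $H$ is $\ell^{C_0}$-diffuse. The entries of $\sigma$ may be arbitrarily large.

Each of $f,\tilde F,M,H$ is a network of width $m$ with bounded coefficients. *Rounding* will mean rounding coefficients to multiples of $p^{-20}$. By (T3), each of these maps has $e^{O(N\log p)}$ possible roundings.

**2. Strong competitors exist.** We claim that w.h.p. every network has a set $\mathcal D$, of size at most $dp^{o(1)}$, with the following property. For all but $p/\log p$ queries $\mu$, whenever $\nu\ge0$, $\theta+\nu^2=\tau^2$ and $\bar x$ is deep for $(V,\mathcal D,\theta)$, some competitor has score at least
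$$\langle\bar x,\sigma f\rangle+3\lambda|\sigma f|+(\nu+\lambda)|H|-t|M|-3t^{2/3}. \tag{12}$$
All maps are evaluated at $e_\mu$. The claim also holds if $\bar x$ is only deep for a $p^{-10}$-perturbation of $(V,\theta)$.

*For (OP),* group networks by $\ell$ and by the rounding of $(V,M,H)$. Fix a representative $(V',M',H')$ of each group, and put $\mathcal D=\mathcal D_{H'}\cup\mathcal D_{-M'}$. Condition on the competitors. Apply Lemma 5 twice:

* to $H'$, for every integer level and each of the at most $p^{\ell+2}$ subsets of $\mathcal C\setminus\mathcal D$ cut out by half-spaces in the coordinates $V'^\top u_\rho$;
* to $-M'$, at level $t$, for the whole of $\mathcal C\setminus\mathcal D$.

As $C_0c_0\ge2$, a query violates one of these conclusions with probability at most $2\exp(-L^{c_0})$. Queries are independent. More than $p/\log p$ of them fail with probability at most $4^p\exp(-L^{c_0}p/\log p)$, which survives a union bound over the $e^{O(N\log p)}$ groups.

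For any other query, let $\mathcal R$ consist of the indices with $\langle V'^\top u_\rho-\bar x,\sigma f\rangle\ge3.5\lambda|\sigma f|$. Since $\bar x$ is deep,
$$|\mathcal R|\,e^{-\lceil\nu+\lambda\rceil^2/2}\ge p^{\varepsilon/2-o(1)}.$$
So polynomially many $\rho\in\mathcal R$ have $\langle u_\rho,H'\rangle\ge(\nu+\lambda)|H'|-t^{2/3}$. Only $p^{o(1)}$ have $\langle u_\rho,M'\rangle\le-t|M'|-t^{2/3}$. Any remaining index gives (12).

*For (DP),* condition on the inputs. By (T3), the family of unit vectors $F(e_\mu)/|F(e_\mu)|$ has $e^{O(N\log p)}$ roundings. In a fixed direction, all competitors of a query score below $(1-\varepsilon/3)t$ with probability at most $\exp(-p^{\varepsilon/4})$, independently across queries. The same union bound gives, for all but $p/\log p$ queries, a competitor with score at least $(1-\varepsilon/2)t|F|$. By Cauchy–Schwarz, (12) is at most $(\tau+o(t))|F|$. This proves the claim.

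Now define
$$\mathrm{Res}(u,e)=\lambda|\tilde F(e)|-2t|M(e)|-\langle u,M(e)\rangle-4t^{2/3}.$$
Suppose that a query $(u,e)$ satisfying (12) is stored, and that $\mathrm{Res}(u,e)\ge0$. Since $|\sigma f|+|H|\ge|\tilde F|-|M|$, we obtain
$$\langle x'-\bar x,\sigma f(e)\rangle+\langle u,H(e)\rangle-\nu|H(e)|\ge t^{2/3}\qquad\text{whenever }|x'-V^\top u|\le2\lambda. \tag{13}$$

**3. Eliminating $\sigma$.** Choose a projector $\Pi$ that is $\ell^{20}$-regular for $\tilde F$, $M$, $H$ and each $f_i$ with $i\le k$. It can be taken of rank at most $(k+3)\ell^{20}$, with range in the span of the rows of $A$ and $B$. Put
$$\Sigma=\mathbb E\,\mathrm{Cov}\big(f(e)\mid\Pi e\big)+\ell^{-8}I .$$

For $\vartheta\ge0$, let $P(\vartheta)$ be the orthogonal projector of $\mathbb R^k\times\mathbb R^k$ onto the graph $\{(a,\vartheta\Sigma^{1/2}\sigma a)\}$. Let $\theta(\vartheta)$ be the trace of its lower right block. This function is continuous and vanishes at $0$.

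For $1\le i\le\lceil t^2\rceil$, put $\omega_i=i/t$ and choose $\vartheta_i\le t^2$ with
$$\theta_i+\nu_i^2=\tau^2,\qquad\text{where}\quad\theta_i=\theta(\vartheta_i),\quad\nu_i=\vartheta_i\omega_i .$$
Write $P_i=P(\vartheta_i)$. Given $i$ and $x',\xi'\in\mathbb R^k$, define $\bar x$ and $\mathbf n$ by
$$(x'-\bar x,\ \mathbf n)=P_i\,(x',-\xi'). \tag{14}$$
Then $\vartheta_i\langle x'-\bar x,\sigma f\rangle=\langle\mathbf n,\Sigma^{-1/2}f\rangle$. With $x=V^\top u$, (13) therefore implies the following condition.

> **(C)** Either $\mathrm{Res}(u,e)<1$, or
> $$\langle\mathbf n,\Sigma^{-1/2}f(e)\rangle+\vartheta_i\big(\langle u,H(e)\rangle-\nu_i|H(e)|-t^{2/3}\big)\ge-1$$
> for all $i,x',\xi'$ such that $|x'-x|\le\lambda$, $|x'|+|\xi'|\le p$, and $\bar x$ is deep for $(V,\mathcal D,\theta_i)$.

The unbounded matrix $\sigma$ no longer appears. Each inequality in (C) has slack, so (C) remains true if its ingredients are perturbed by $p^{-10}$.

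**4. Templates.** Let $X_1=[v_{k+1},\dots,v_m]$. Let $V_{\rm in}$ be an orthonormal basis of the range of $\Pi$. Complete it to an orthonormal basis $[V_{\rm in},X_2]$ of the span of the rows of $A$ and $B$. In these bases, $f,\tilde F,M,H$ are networks with at most $5m^2$ weights, which we call the *cores*.

The *template* of a network consists of $\ell$, $k$, $\operatorname{rank}\Pi$, $\mathcal D$, and the roundings of $V$, $V_{\rm in}$, the four cores, $\Sigma^{-1/2}$ and all $(P_i,\vartheta_i)$. By (T3), the number of templates is at most
$$\exp\big(p^{o(1)}(d+m^2)\big)\le\exp(p^{1-c}). \tag{15}$$
Fix a representative of each template, depending only on the competitors.

For a representative, (C) is a condition on the *frozen* coordinates $(x,y)=(V^\top u,V_{\rm in}^\top e)$ and the *free* coordinates $z=(X_1^\top u,X_2^\top e)$. Write it as $z\in\mathcal S(x,y)$.

Suppose that a network stores all facts. Move its $X_1,X_2$ by at most $p^{-15}$ to orthonormal frames orthogonal to the $V,V_{\rm in}$ of its representative. Take frozen coordinates with respect to the representative. Steps 2 and 3 give
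$$(X_1^\top u_\mu,\ X_2^\top e_\mu)\in\mathcal S(x_\mu,y_\mu)\qquad\text{for all but }p/\log p\text{ queries.} \tag{16}$$

### D.4 The cost of one fact

**Lemma 7.** *Assume the conclusion of Lemma 6. For each template there is a set of* typical *pairs $(x,y)$, of Gaussian measure $1-o(1)$, such that a standard Gaussian $z$ satisfies*
$$\mathbb P\big(\sqrt3\,\mathrm{dist}(z,\mathcal S(x,y))\le\tau-s\big)\le p^{o(1)}e^{-s^2/2},\qquad0\le s\le\tau .$$
*The error terms are uniform.*

*Proof.* We work with the cores. Thus $u\in\mathbb R^{m-k}$, and $e\in\mathbb R^{2m}$ has frozen part $y$.

**1. The leading forms are Gaussian given $y$.** We use a martingale embedding, as in [22]. Let $W_i$ be the matrix of $f_i$, and put $J^f_s=\nabla f(e_s)\Pi^\perp$ and $\Gamma_s=J_s^f(J_s^f)^\top$. The entries of $\Gamma_s$ are quadratic forms with matrices $4W_i\Pi^\perp W_j$, whose Frobenius norms are at most $4\ell^{-10}$. Hence $\|\Gamma_s-\mathbb E\Gamma_s\|\prec\ell^{-9}$.

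The matrix $\Sigma_s=\mathbb E\Gamma_s+\ell^{-8}I$ is affine in $s$, and $\int_0^1\Sigma_s\,ds=\Sigma$. In particular $\Sigma_1\preceq2\Sigma$. Write $J_s^f=\Gamma_s^{1/2}O_s$, where $O_s$ has orthonormal rows in $\ker\Pi$. Then
$$\xi=\Sigma^{-1/2}\int_0^1\Sigma_s^{1/2}O_s\,d\mathsf B_s$$
is standard Gaussian and independent of $y$.

With $f_0(y)=\mathbb E[f\mid y]$, we have $f(e)=f_0+\int_0^1\Gamma_s^{1/2}O_s\,d\mathsf B_s$. Moreover $\|\Gamma_s^{1/2}-\Sigma_s^{1/2}\|\le\|\Gamma_s-\Sigma_s\|^{1/2}\prec\ell^{-4}$. It follows that $|f(e)-f_0-\Sigma^{1/2}\xi|\prec\ell^{-7/2}$. For $b\in\ker\Pi$ with $|b|\le t$, we also have $|f(b)|\le t^2\ell^{-9}$. Except with probability $\exp(-L^{c})$, for all such $b$,
$$|f(e+b)-f_0-\Sigma^{1/2}\xi-J_1^fb|\le\ell^{-3},\qquad\Gamma_1\preceq2\Sigma,\qquad|\Sigma^{-1/2}J^f_1J_1^\top u|\le\ell^{-9}. \tag{17}$$
Here $J_1$ belongs to $H$. The last bound uses $k\le\ell$ and $\|J_1\|\prec\ell^{-10}$.

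**2. Typical frozen coordinates.** By Markov's inequality and (T1), all but an $o(1)$ fraction of $y$ satisfy
$$\omega_M\le h^{-1/3},\qquad\omega_{\tilde F}\ge h^{-1/12},\qquad\omega_H\le t/2. \tag{18}$$
We also require that, given $y$, the following *good event* has probability at least $1-p^{-2}$:

* the bounds (17) hold;
* for $\tilde F$, $M$ and $H$, the quantities that Lemma 4 bounds by $\eta$ are at most $L^{-1/4}$ at time $1$;
* $|\langle u,M(e)\rangle|\le2t|M(e)|$.

This excludes a further $o(1)$ fraction of $y$. Choose $i$ with $1/t\le\omega_i-\omega_H(y)\le2/t$, and drop the index from $\theta_i,\nu_i,\vartheta_i$.

Take $(x',\xi')$ standard Gaussian in (14), and put $w=\Sigma^{-1/2}\mathbf n$. Call $(x',\xi')$ *good* if $|x'|+|\xi'|\le p$, the point $\bar x$ is deep, and
$$\big||\mathbf n|^2-\theta\big|+|\langle\mathbf n,\xi'\rangle+\theta|\le t^{3/2},\qquad\langle w,f_0(y)\rangle+\ell^{-3}|w|\le1. \tag{19}$$

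Since $P_i$ is a projector of rank $k$, the point $\bar x$ is Gaussian with covariance at most $I$ and trace $\theta$. By Lemma 6 it is deep with probability $1-o(1)$. Both $|\mathbf n|^2$ and $-\langle\mathbf n,\xi'\rangle$ have mean $\theta$ and variance at most $2\theta$. So the first part of (19) holds with probability $1-o(1)$, and it implies $|\mathbf n|\le t$.

By symmetry, $\langle w,f_0\rangle\le0$ with probability at least $1/2$. This gives the second part of (19) if $|w|\le2t$. If $|w|>2t$ and $|\mathbf n|\le t$, the orthonormality of the $f_i$ gives
$$\mathbb E_y\langle w,f_0\rangle^2\ge|w|^2-|\mathbf n|^2\ge|w|^2/2 .$$
By (T1), the event $|\langle w,f_0\rangle|<\ell^{-3}|w|$ then has probability $O(\ell^{-3/2})$ over $y$, for each fixed $i$. Sum over the $\lceil t^2\rceil$ values of $i$ and use Fubini's theorem. For all but an $o(1)$ fraction of $y$, good pairs have probability at least $1/3$.

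For such $y$, consider the points $x'$ for which $(x',\xi')$ is good with probability at least $1/6$ over $\xi'$. They form a set of measure at least $1/6$. Call $(x,y)$ typical if $x$ is within distance $\lambda$ of this set. By Gaussian concentration, typical pairs have measure $1-o(1)$.

**3. A Lipschitz witness.** Fix a typical $(x,y)$ and a corresponding $x'$. Let $\mathcal V$ be the set of vectors $\mathbf n$ that arise from good pairs $(x',\xi')$. Let $g=\langle u,H(e)\rangle/|H(e)|$, which is standard Gaussian and independent of $(y,\xi)$. Define
$$\Delta(\xi,g)=\frac1\tau\sup_{\mathbf n\in\mathcal V}\big[\nu^2-\langle\mathbf n,\xi\rangle-\nu|g|\big].$$
By (19), $\Delta$ is $(1+o(1))$-Lipschitz.

If $(x',\xi)$ is itself good and $|g|\le1$, then $\Delta\ge\tau-o(t)$. This happens with probability at least $1/10$. Gaussian concentration therefore gives
$$\mathbb P(\Delta\le\tau-s+o(t))\le p^{o(1)}e^{-s^2/2},\qquad0\le s\le\tau. \tag{20}$$

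**4. The witness bounds the distance.** Work on the good event. Suppose that $(u+a,e+b)$ satisfies (C), where $b\in\ker\Pi$ and $\rho^2=|a|^2+|b|^2\le t^2$. By Lemma 4 and (18),
$$\mathrm{Res}(u+a,e+b)\ge th^{-1/6}-Cth^{-1/3}-5t^{2/3}\ge1 .$$
So the inequality in (C) holds for every $\mathbf n\in\mathcal V$. By (17), (19), Lemma 4 and the choice of $i$, its terms satisfy
$$\begin{aligned}
\langle w,f(e+b)\rangle&\le1+\langle\mathbf n,\xi\rangle+\langle(J_1^f)^\top w,b\rangle,\\
\vartheta\langle u+a,H(e+b)\rangle&\le\nu|g|+\nu|a|+\langle\vartheta J_1^\top u,b\rangle+o(1),\\
\vartheta\big(\nu|H(e+b)|+t^{2/3}\big)&\ge\nu^2 .
\end{aligned}$$
The same bounds give $|(J_1^f)^\top w+\vartheta J_1^\top u|^2\le2|\mathbf n|^2+2\nu^2+o(1)$. By Cauchy–Schwarz,
$$\nu^2-\langle\mathbf n,\xi\rangle-\nu|g|\le3+\rho\sqrt{2|\mathbf n|^2+3\nu^2+o(1)}\le3+(\sqrt3+o(1))\tau\rho .$$
Hence $\Delta\le\sqrt3\rho+o(t)$. The lemma follows from (20), since the good event fails with probability at most $p^{-2}\le e^{-s^2/2}$. ∎

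### D.5 Proof of impossibility

Condition on the competitors. For a fixed template, the frozen coordinates of the queries are independent standard Gaussian vectors. By Hoeffding's inequality and (15), w.h.p. every template has only $o(p)$ queries whose frozen coordinates are not typical.

Fix a template and a set $I$ of $p'\ge(1-\varepsilon)p$ queries. Condition on their frozen coordinates, and assume that these are all typical. The components of their embeddings orthogonal to $V$ and $V_{\rm in}$ form a standard Gaussian matrix $G$. Condition (16) on $I$ says that $GX\in\mathcal S:=\prod_{\mu\in I}\mathcal S(x_\mu,y_\mu)$ for some $X\in\mathcal X$. We may assume that $\mathcal S$ is nonempty.

Put $a=\tau/(1+3/c_\star)$ and $R=a\sqrt{3p'}$. By Cauchy–Schwarz,
$$R\,\mathrm{dist}(Z,\mathcal S)\ge a\sqrt3\sum_{\mu\in I}\mathrm{dist}\big(z_\mu,\mathcal S(x_\mu,y_\mu)\big),$$
where the $z_\mu$ are the rows of $Z$. Lemma 7 and the independence of the rows give
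$$\log\mathbb Ee^{-R\,\mathrm{dist}(Z,\mathcal S)}\le p'\big(-a\tau+a^2/2\big)+o(N).$$

Apply Proposition 3 with $c=c_\star$. The logarithm of the probability that $\|G\|\le p$ and that (16) holds on $I$ for some $X$ is at most
$$\frac N2\log(1+c_\star)-\frac{p'\tau^2}{2(1+3/c_\star)}+o(N)\le-\frac{(1-\varepsilon)^3\alpha-\alpha_\star}{1+3/c_\star}\,N+o(N).$$
There are at most $2^p\exp(p^{1-c})=e^{o(N)}$ choices of the template and of $I$. When all embeddings have norm at most $2\sqrt d$, the bound $\|G\|\le p$ holds for all of these choices. A union bound shows that w.h.p. no network stores all the associations, in either problem. Together with Appendix B, this proves the theorem. ∎
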